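# Bayesian Ensembles with Shared Information: How Many Data Points Is an Expert Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experts who forecast the same event usually have some data in common. In the standard normal model, this shared information puts a ceiling on what any number of experts can tell a decision maker. Is the ceiling a general feature of shared information? If not, how much does each additional expert contribute? We answer both questions for the exponential-family ensembles of Lichtendahl, Grushka-Cockayne, Jose, and Winkler. A ceiling exists exactly when the private samples have equal sizes and the family's variance is periodic in its natural parameter. Otherwise the crowd's worth grows linearly in its size, at a rate that we give in closed form. An expert with $n$ private data points is worth $n$ data points with Bernoulli or Poisson data, none with normal data, and $\min(n,2)$ with Gumbel data. For smooth data, her worth tends to half the squared skewness as $n$ grows. The usual aggregators cannot collect this worth. For log-concave families, every aggregator that is nondecreasing in $k$ forecasts has error of order at least $1/\log k$, whereas the Bayesian ensemble has error of order $1/\sqrt{k}$ in all three non-normal examples.

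## 1. Introduction

An organization that wants a better probability forecast can ask more people for one. Those people, however, have often read the same reports and studied the same records. Any accident in that common evidence enters every forecast, and averaging does not remove it. Before enlarging a panel, the organization would like to know what another forecast is worth.

The classical answer is discouraging. Clemen and Winkler (1985) measure dependent experts by an equivalent number of independent ones. With normal errors and a common positive correlation, that number stays bounded as the panel grows. Clemen (1987) derives dependence from overlapping normal and Bernoulli samples, and Satopää et al. (2016) develop a Gaussian overlap model for probability forecasts. To get around shared information, Palley and Soll (2019) ask each expert a second question, about the other experts' answers.

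Lichtendahl et al. (2017) study private and shared samples from a general one-parameter exponential family. Their Proposition 2 writes the optimal aggregate, or Bayesian ensemble, as a mixture over the unobserved shared sample. They evaluate the mixture for normal data and in a two-expert Bernoulli example, and they note that it is hard to evaluate in general. In both cases, sharing makes the ensemble less extreme.

In this paper, we determine how that mixture behaves in a large crowd. First, we identify all families in which shared information creates a ceiling. The normal family turns out to be exceptional. Second, in every other case, we find the exact number of data points that an expert is worth. Third, we show that for log-concave families this worth is out of reach of any aggregator that respects the direction of the experts' forecasts.

Several ingredients have precedents. Non-normality restores identifiability in the errors-in-variables model of Reiersøl (1950). Unequal signal precisions help agents filter out common errors in the Gaussian networks of Dasaratha et al. (2023). Negative weights on dependent experts appear in Winkler (1981). Satopää (2017) shows that aggregators lying strictly between the lowest and highest forecasts are inefficient when information sets are finite. Our lower bound gives a rate, and it also covers aggregators that extremize beyond that range.

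Section 2 describes the model and finds the worth of an expert. Section 3 compares the Bayesian ensemble with existing aggregators. All proofs are collected in the Appendix.

## 2. Large Crowds with Shared Information

### 2.1. Information Structure

We use the model of Lichtendahl et al. (2017), written in its natural parameter. Given $\theta$, data points are independent, and the sufficient statistic $h(x)$ of one data point has distribution
$$P_\theta(dt)=e^{\theta t-\kappa(\theta)}\mu(dt).$$
The set $\Theta=\{\kappa<\infty\}$ is an open interval. The measure $\mu$ is not a point mass, and it either is discrete or has a density. We write $V(\theta)=\kappa''(\theta)$ for the variance of $h(x)$. The prior has a positive, continuous density on $\Theta$. It may be conjugate but need not be.

Given $\theta$, the binary event $y$ is independent of the experts' data and has probability $q(\theta)$. We assume that $q$ is continuously differentiable and strictly monotonic. Changing the signs of $h$ and $\theta$ if necessary, we take it to be increasing.

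All $k$ experts see a shared sample of size $n_s\ge1$, whose sufficient statistics sum to $s$. Expert $i$ also sees a private sample of size $n_i\geq 1$, with sum $t_i$. To describe a growing crowd, we draw the $n_i$ independently of one another and of the data from a distribution $(w_n)$ with finite support. Sizes are *equal* if this distribution is a point mass. The decision maker knows the model and all sample sizes, but he sees no data.

Expert $i$ reports her posterior probability $p_i$ of the event. For a given $n_i$, this is a function of
$$S_i=s+t_i.$$
The function is strictly increasing, because its derivative is the posterior covariance of $q(\theta)$ and $\theta$. The decision maker's information is therefore $\mathcal F_k=\sigma((n_i,S_i):i\le k)$, and the Bayesian ensemble is
$$\hat p_k=E[q(\theta)\mid\mathcal F_k].$$
An *aggregator* $g$ is any $\mathcal F_k$-measurable forecast. Its *error* is $g-q(\theta)$. Its mean squared error is the amount by which its expected Brier score exceeds that of someone who knows $\theta$.

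### 2.2. When the Crowd Has a Ceiling

High reports can come from a high $\theta$ or from a shared sample that happened to be high. The first cause tilts the distribution of the $S_i$, and the second shifts it. A large crowd separates the two unless a tilt looks exactly like a shift.

**Definition 1 (Confounded Crowd).** *The crowd is confounded if sizes are equal, $\Theta=\mathbb R$, and there is a $\delta>0$ such that $V(\theta+\delta)=V(\theta)$ for all $\theta$.*

**Proposition 1 (Ceiling).** *If the crowd is not confounded, then $\hat p_k\to q(\theta)$ almost surely. If it is confounded, then $E(g-q(\theta))^2$ is bounded away from zero over all $k$ and all aggregators $g$.*

The normal family has constant variance, so it has a ceiling when sizes are equal. So does the discrete normal family $P_\theta(t)\propto e^{\theta t-t^2/2}$ on the integers. Periodic variance means that some translation maps the family onto itself. See Casalis (1991) for exponential families invariant under a group.

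Outside this class, the ensemble has the same limit as it has with private information only. The loss of sharpness caused by sharing disappears in a large crowd.

### 2.3. The Worth of an Expert

Sharing can still slow the crowd down. Let $J_n(\theta)$ be the Fisher information for location of a sum of $n$ draws from $P_\theta$. That is, $J_n(\theta)=\int (f')^2/f$ if the sum has an absolutely continuous density $f$, and $J_n(\theta)=\infty$ otherwise. Put $\bar n=\sum_n w_nn$ and $\bar J=\sum_n w_nJ_n$, and define
$$W(\theta)=\bar n-\frac{1}{V(\theta)\bar J(\theta)},\qquad\text{with }1/\infty=0. \tag{1}$$

Write $\xi=(\theta,s)\in\Theta\times\mathbb R$, and let $Q_\xi$ be the distribution of $(n_i,S_i)$ given $\xi$. The second part of the next result needs a condition that stops distant parameters from imitating the true one.

**Definition 2 (Separated Crowd).** *The crowd is separated if weak convergence of $Q_{\xi_j}$ to $Q_\xi$ implies $\xi_j\to\xi$.*

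Lemma 2 in the Appendix shows that every crowd with unequal sizes is separated. So is every crowd with Bernoulli, Poisson, or Gumbel data.

**Proposition 2 (Worth of an Expert).** *Suppose the crowd is not confounded. Then $0<W(\theta)\le\bar n$ for every $\theta$. Put $\omega=1/(W(\theta)V(\theta))$. There are random variables $\Delta_k$, converging in distribution to $N(0,\omega)$ given $\xi$, for which the following statements hold.*

*(i) Let $\theta'$ denote a draw from the decision maker's posterior. The total variation distance between the posterior distribution of $\sqrt k(\theta'-\theta)$ and $N(\Delta_k,\omega)$ tends to zero in probability.*

*(ii) If the crowd is separated, then*
$$\sqrt k\,(\hat p_k-q(\theta))=q'(\theta)\Delta_k+o_P(1),\qquad k\operatorname{Var}[q(\theta)\mid\mathcal F_k]=q'(\theta)^2\omega+o_P(1).$$

Someone who sees $m$ raw data points has an approximately normal posterior with variance $1/(mV(\theta))$. Thus $k$ experts are worth $kW(\theta)$ data points, to first order. The second term in (1) is the cost of sharing per expert. It does not involve $n_s$, so in a large crowd one shared data point costs as much as a thousand.

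We now evaluate (1) for the four conjugate pairs of Lichtendahl et al. (2017).

**Example 1 (Beta/Bernoulli Pair).** The sums are discrete, so $J_n=\infty$ and $W=\bar n$. To first order, the decision maker does as well as if he had seen every data point. ∎

**Example 2 (Gamma/Poisson Pair).** Here the data have rate $\lambda$ and the event has probability $e^{-\lambda}$. Again $J_n=\infty$ and $W=\bar n$. ∎

**Example 3 (Normal/Normal Pair).** Here $J_n=1/(nV)$, so
$$W=\sum_n w_nn-\Big(\sum_n w_n/n\Big)^{-1}.$$
The worth is the arithmetic mean of the private sample sizes minus their harmonic mean. If half the experts have one private data point and half have nine, the worth per expert is $3.2$. If all have five, it is zero. With equal sizes, an infinite crowd reveals only $s+n\kappa'(\theta)$, which is worth $(n+n_s)^2/n_s$ data points in total. ∎

**Example 4 (Generalized-Gamma/Gumbel Pair).** For Gumbel data with scale $\sigma$, the statistic $h(x)=e^{-x/\sigma}$ is exponential with some rate $\lambda$. The event $x<0$ has probability $e^{-\lambda}$, and $V=\lambda^{-2}$. A sum $T$ of $n$ draws has a gamma distribution. For $n\ge3$,
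$$J_n=E\big[((n-1)/T-\lambda)^2\big]=\lambda^2/(n-2),$$
while $J_1=J_2=\infty$. This threshold is familiar from the estimation of a shifted gamma distribution (Smith 1985). With equal sizes,
$$W=\min(n,2).$$
In a large crowd, an expert with 100 private data points is worth 100 if nothing is shared, and 2 if a single further data point is shared. ∎

The number 2 in Example 4 is an instance of a general rule. Let $\gamma=\kappa'''/V^{3/2}$ be the skewness of $h(x)$, which equals 2 for exponential data. The next result combines (1) with an expansion of Bobkov et al. (2014).

**Proposition 3 (Well-Informed Experts).** *Suppose all private samples have size $n$, and $J_m(\theta)<\infty$ for some $m$. Then $W(\theta)\to\gamma(\theta)^2/2$ as $n\to\infty$.*

For smooth data, then, an expert's worth stays bounded however much she knows. The level of the reports is contaminated by the shared sample. Their spread is not, and it is informative to the extent that $V$ changes with $\theta$. Skewness measures that change.

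### 2.4. How Large the Crowd Must Be

Proposition 2 fixes the sample sizes and lets the crowd grow. Large Poisson samples are nearly normal, so one may wonder how Examples 2 and 3 can both hold. The next result lets $n$ and $k$ vary together.

**Proposition 4 (Crowd Size: Gamma/Poisson Pair).** *In Example 2, fix the gamma prior and let $n_i=n_s=n$ and $k\ge2$.*

*(i) There is a constant $C$ such that $E(\hat p_k-e^{-\lambda})^2\le C/(n+k)$ for all $n$ and $k$.*

*(ii) For each $M$, there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $k\le Mn^2$, every aggregator satisfies*
$$P\big(|g-e^{-\lambda}|\ge c/\sqrt{n+k}\big)\ge c.$$

*(iii) If $k/n^2\to\infty$, some aggregator equals the Bayesian forecast based on all $(k+1)n$ data points, with probability tending to one.*

There are three regimes. Up to order $n$ experts, the whole crowd is worth order $n$ data points, as in the normal model. From order $n$ to order $n^2$ experts, it is worth order $k$. Beyond order $n^2$, the decision maker can determine the shared count exactly, and the worth jumps to $(k+1)n$.

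## 3. Comparison with Existing Aggregators

Call an aggregator *monotone* if, for given sample sizes, it is nondecreasing in each $p_i$. Linear opinion pools, medians, and trimmed means are monotone. So are the beta-transformed pool of Ranjan and Gneiting (2010) and the logit aggregator of Satopää et al. (2014). The generalized probit ensemble of Lichtendahl et al. (2017) is monotone whenever its coefficients on the experts are nonnegative, as they are for exchangeable experts. The Bayesian ensemble need not be monotone, even for exchangeable experts.

**Example 5 (Beta/Bernoulli Pair with Four Experts).** Take a uniform prior, one shared trial, and one private trial per expert, so that $p_i=(1+S_i)/4$. Suppose three experts report $1/2$.

If the fourth reports $1/4$, the shared trial was a failure, and the other three experts each saw a private success. Three of the five trials succeeded, so $\hat p_4=4/7$. If she reports $3/4$, the shared trial was a success, and the other three saw private failures. Now $\hat p_4=3/7$. Raising her report lowers the ensemble. ∎

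Such reversals are necessary for accuracy. Call the family *log-concave* if $P_\theta$ has a log-concave density, or a log-concave mass function on an interval of integers. All four examples qualify.

**Proposition 5 (Monotone Aggregators).** *Suppose the family is log-concave. There is a $c>0$ such that, for all $k\ge2$, every monotone aggregator satisfies*
$$P\big(|g-q(\theta)|\ge c/\log k\big)\ge c.$$
*If the family is normal or has bounded support, $c/\log k$ can be replaced by $c$. In Example 4 with equal sizes, some monotone aggregator has error $O_P(1/\log k)$, so the general rate cannot be improved.*

The bound allows the aggregator to depend on $k$ and on the true model, so no amount of training data removes it. Under monotone aggregation, $k$ experts are worth at most order $(\log k)^2$ data points. Table 1 summarizes the comparison.

**Table 1.** Worth and Order of Error with Equal Private Sample Sizes $n$.

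| Conjugate pair | Worth per expert | Bayesian ensemble | Best monotone aggregator |
|---|---|---|---|
| Beta/Bernoulli | $n$ | $1/\sqrt k$ | Does not vanish |
| Gamma/Poisson | $n$ | $1/\sqrt k$ | At least $1/\log k$ |
| Normal/normal | $0$ | Does not vanish | Does not vanish |
| Generalized-gamma/Gumbel | $\min(n,2)$ | $1/\sqrt k$ | $1/\log k$ |

## 4. Summary and Conclusions

Within one-parameter exponential families, shared information caps a crowd's accuracy only when sample sizes are equal and the variance is periodic. In all other cases, the forecasts alone eventually reveal the shared sample's sufficient statistic, and each expert contributes the number of data points in (1). That contribution comes from the pattern of disagreement among the experts. For log-concave families, collecting it requires an aggregator that sometimes moves against an expert's report.

These results assume exact reports and a known information structure. Methods that ask additional questions, such as that of Palley and Soll (2019), require less knowledge from the decision maker. How much of the worth survives noisy reports or an estimated model is a question we leave open.

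## Appendix

We first prove two lemmas and then Propositions 1–5. Let $\Lambda$ be the prior distribution of $\xi$, and write $\|\cdot\|$ for the total variation norm. Given $\xi$, the pairs $(n_i,S_i)$ are independent with distribution $Q_\xi$, and $\xi\mapsto Q_\xi$ is weakly continuous. The letter $T$ denotes a sum of $n$ draws from $P_\theta$. Positive constants $c$ and $C$ may change from line to line.

We use three published results.

**(A)** (van der Vaart 1998, Theorem 10.1.) Suppose a model for independent, identically distributed data is differentiable in quadratic mean at $\xi$, with score $\dot\ell$ and nonsingular information $I$. Suppose that $\xi$ can be tested uniformly consistently against the complement of each neighborhood, and that the prior has a density near $\xi$ that is positive and continuous at $\xi$. Then, under $\xi$, the posterior distribution of $\sqrt k(\xi'-\xi)$ is within $o_P(1)$ in total variation of $N(I^{-1}k^{-1/2}\sum_i\dot\ell_i,\ I^{-1})$.

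**(B)** (Huber 1981, Chapter 4, Theorem 4.2.) The Fisher information for location of $T$, finite or not, is the supremum of $(E\psi'(T))^2/E\psi(T)^2$. The supremum is over continuously differentiable $\psi$ with compact support and $E\psi(T)^2>0$.

**(C)** (Bobkov et al. 2014, Theorem 1.1.) Consider standardized sums of $n$ independent copies of a variable with finite fourth moment and skewness $\gamma$. If one of these sums has finite Fisher information, then their Fisher information is $1+\gamma^2/(2n)+o(1/n)$.

### Lemma 1 and its Proof

**Lemma 1 (Identification).** *Suppose the crowd is not confounded.*

*(i) The map $\xi\mapsto Q_\xi$ is injective. Under any prior, $E[\ell(\xi)\mid\mathcal F_k]\to\ell(\xi)$ almost surely and in mean for every integrable $\ell$.*

*(ii) If a prior $\Lambda_1$ is absolutely continuous with respect to a prior $\Lambda_2$, then the total variation distance between their posteriors tends to zero in mean under $\Lambda_1$.*

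*(iii) Let $D\subset\Theta\times\mathbb R$ be a set such that $Q_{\xi_0}$ is not in the weak closure of $\{Q_\xi:\xi\in D\}$. Then there are events $E_k\in\mathcal F_k$ and a neighborhood $U_0$ of $\xi_0$ such that $P_\xi(E_k)\to1$ for $\xi\in U_0$, and $\sup_{\xi\in D}P_\xi(E_k)\le Ce^{-ck}$.*

*Proof.* (i) Suppose $Q_{\theta,s}=Q_{\theta+\delta,s'}$. Comparing means gives
$$s-s'=n[\kappa'(\theta+\delta)-\kappa'(\theta)]$$
for each possible size $n$. If there are two sizes, then $\delta=0$ and $s=s'$.

If there is one size, comparing moment generating functions gives
$$su+n[\kappa(\theta+u)-\kappa(\theta)]=s'u+n[\kappa(\theta+\delta+u)-\kappa(\theta+\delta)]$$
for all real $u$, with infinite values allowed. If $\delta\ne0$, then $\Theta$ is invariant under translation by $\delta$, so $\Theta=\mathbb R$. Differentiating twice then shows that $V$ is periodic, which is excluded. Hence the map is injective.

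The rest is the consistency argument of Doob (1949). The empirical distribution converges almost surely to $Q_\xi$. A continuous injection on a $\sigma$-compact space has a Borel inverse, so $\xi$ is almost surely a function of the infinite sequence of reports. Martingale convergence finishes the proof.

(ii) Let $\ell=d\Lambda_1/d\Lambda_2$ and $M_k=E_2[\ell\mid\mathcal F_k]$. The first posterior has density $\ell/M_k$ with respect to the second. The marginal distribution of the reports under $\Lambda_1$ has density $M_k$ with respect to that under $\Lambda_2$. The expected distance is therefore $E_2|\ell-M_k|$, which tends to zero by (i).

(iii) There are bounded continuous functions $\phi_1,\ldots,\phi_r$ and an $\varepsilon>0$ with $\max_l|Q_\xi\phi_l-Q_{\xi_0}\phi_l|\ge3\varepsilon$ on $D$. Let $U_0$ be the set on which this maximum is below $\varepsilon$. Let $E_k$ be the event that the sample average of each $\phi_l$ is within $2\varepsilon$ of $Q_{\xi_0}\phi_l$. Both claims follow from Hoeffding's inequality. ∎

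### Lemma 2 and its Proof

**Lemma 2 (Separation).** *The crowd is separated if (a) sizes are unequal, or (b) at each end of $\Theta$, either $V(\theta)\to0$ or $\sup_aP_\theta([a,a+1])\to0$.*

Condition (b) holds in Examples 1, 2, and 4. The Bernoulli variance vanishes at both ends. The Poisson and exponential distributions have vanishing variance at one end and spread out at the other.

*Proof.* If $V$ has period $\delta$, then $d=\kappa'(\theta+\delta)-\kappa'(\theta)$ is constant. Comparing moment generating functions shows that
$$P_{\theta+\delta}\text{ is }P_\theta\text{ shifted by }d. \tag{2}$$
This is incompatible with (b). So under either condition the crowd is not confounded.

Let $Q_{\xi_j}$ converge weakly to $Q_\xi$. If $\theta_j$ stays in a compact subset of $\Theta$, then tightness bounds $s_j$, and injectivity forces $\xi_j\to\xi$. Otherwise, pass to a subsequence along which $\theta_j$ tends to an end of $\Theta$.

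Under (b), the distributions of $s_j+T$ either are not tight or have only point masses as limits. This contradicts convergence to $Q_\xi$.

Under (a), note that a sum of independent variables is no more concentrated than one summand. Hence the $P_{\theta_j}$, centered at their medians $m_j$, are tight. It follows that $s_j+nm_j$ is bounded for two values of $n$. So $m_j$ is bounded, and the $P_{\theta_j}$ themselves are tight. At a finite end of $\Theta$, we have $\kappa\to\infty$, so the mass of every compact set vanishes, contradicting tightness. At an infinite end, the mass moves to the corresponding extreme of the support of $\mu$. Any weak limit is then a point mass, which is again a contradiction. ∎

### Proof of Proposition 1

The first claim is Lemma 1(i) with $\ell=q$.

Suppose the crowd is confounded, with common size $n$. By (2), the map $\Psi(\theta,s)=(\theta+\delta,s-nd)$ satisfies $Q_{\Psi\xi}=Q_\xi$.

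The convolution powers $P_\theta^{*n_s}$ all have the same null sets. Shifting one of them by $d$ gives $P_{\theta+\delta}*P_\theta^{*(n_s-1)}$, which also has those null sets. Hence $\Lambda'(B)=\Lambda(\Psi B)$ defines a measure equivalent to $\Lambda$.

For an aggregator $g$, put $r(\xi)=E_\xi(g-q(\theta))^2$. Since $g$ has the same distribution under $\xi$ and $\Psi\xi$,
$$r(\xi)+r(\Psi\xi)\ge\tfrac12(q(\theta+\delta)-q(\theta))^2.$$
Also, $\int r\,d\Lambda=\int r\circ\Psi\,d\Lambda'$. Therefore
$$E(g-q(\theta))^2\ge\frac14\int(q(\theta+\delta)-q(\theta))^2\,d(\Lambda\wedge\Lambda')>0.$$
The bound depends on neither $k$ nor $g$. ∎

### Proof of Proposition 2

Let $B=\{\theta:\bar J(\theta)<\infty\}$, which is a Borel set by (B). Let $\Pi_k$ be the decision maker's posterior for $\theta$.

*Step 1: Part (i) on the event $\theta\in B$.* Fix $\theta\in B$ and a possible size $n$. Let $f$ be the density of $T$, and put $\rho=-f'/f$. Integration by parts gives $E\rho(T)=0$ and $E[T\rho(T)]=1$. By the Cauchy–Schwarz inequality, $nVJ_n\ge1$. Equality requires $\rho$ to be affine, and hence the family to be normal. Thus
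$$\bar nV\bar J\ge\bar n\sum_nw_n/n\ge1.$$
Equality throughout would require a normal family with equal sizes, which is confounded. So $W(\theta)>0$.

Since $J_n<\infty$, the function $\sqrt f$ has a square-integrable derivative, so its translates are differentiable in $L^2$. The square root of an exponential-family density is also $L^2$-differentiable in $\theta$. Translation is a strongly continuous group of isometries of $L^2$, so these two facts give joint differentiability in $(\theta,s)$. The score is $(t_i-n_i\kappa'(\theta),\ \rho(t_i))$, where $\rho$ corresponds to size $n_i$. The information matrix is
$$I=\begin{pmatrix}\bar nV&1\\1&\bar J\end{pmatrix},\qquad (I^{-1})_{11}=\frac{\bar J}{\bar nV\bar J-1}=\omega.$$
Let $\Delta_k$ be the first coordinate of $I^{-1}k^{-1/2}\sum_i\dot\ell_i$.

Take a compact rectangle $K\subset\Theta\times\mathbb R$ with $\Lambda(K)>0$, and consider the uniform prior on $K$. Compactness, injectivity, and Lemma 1(iii) supply the tests required in (A). So (i) holds for this prior at every interior point of $K$ with $\theta\in B$.

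If $B$ is nonempty, $\mu$ has a density, and so does $\Lambda$. The conditioned prior $\Lambda(\cdot\mid K)$ is then absolutely continuous with respect to both $\Lambda$ and the uniform prior. Two applications of Lemma 1(ii) show that the posteriors under these last two priors merge in probability on the event $\xi\in K$. Letting $K$ increase to $\Theta\times\mathbb R$ completes this step.

*Step 2: Recovering $s$ on the event $\theta\notin B$.* We construct $\mathcal F_k$-measurable estimators $\tilde s_k$ with
$$\sqrt k\,(\tilde s_k-s)\,\mathbf 1\{\theta\notin B\}=o_P(1). \tag{3}$$
Fix $\varepsilon>0$, a point $\xi_0=(\theta_0,s_0)$, and a possible size $n$ with $J_n(\theta_0)=\infty$. By (B), we can choose $\psi$ with $E_{\theta_0}\psi'(T)=1$ and with $E_{\theta_0}\psi(T)^2$ as small as we like. The map
$$G(\theta,s)=\big(s+n\kappa'(\theta),\ E_\theta\psi(T+s-s_0)\big)$$
is continuously differentiable. At $\xi_0$, its Jacobian has rows $(nV,1)$ and $(b,1)$, where $b=\operatorname{Cov}(T,\psi(T))$ and $b^2\le nV\,E\psi(T)^2$. The Jacobian is invertible once $E\psi(T)^2$ is small.

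Apply the local inverse of $G$ to the average of $(S_i,\psi(S_i-s_0))$ over the experts with size $n$. Here and below, an estimator takes a fixed value when its formula is undefined. By the delta method, the resulting estimator of $s$ is asymptotically normal at rate $\sqrt k$ for all $\xi$ near $\xi_0$. Its asymptotic variance is continuous in $\xi$, and at $\xi_0$ it equals
$$\frac{\operatorname{Var}(nV\psi(T)-bT)}{w_n(nV-b)^2}.$$
This tends to zero with $E\psi(T)^2$. We can therefore make the asymptotic variance less than $\varepsilon$ throughout a neighborhood of $\xi_0$.

Countably many such neighborhoods cover $(\Theta\setminus B)\times\mathbb R$. Let $j(\xi)$ be the index of the first one containing $\xi$, or zero if there is none. By Lemma 1(i), the posterior mode of $j(\xi)$ is eventually correct, almost surely. Use the estimator belonging to that mode. Chebyshev's inequality for the limiting normal distribution gives
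$$\limsup_kP\big(\sqrt k\,|\tilde s_k-s|>\varepsilon^{1/3},\ \theta\notin B\big)\le\varepsilon^{1/3}.$$
Letting $\varepsilon$ decrease sufficiently slowly with $k$ proves (3).

*Step 3: Part (i) on the event $\theta\notin B$.* Here $W=\bar n$. Put
$$\Delta_k=\frac{\sum_i(t_i-n_i\kappa'(\theta))}{\sqrt k\,\bar nV(\theta)}.$$
Let $\Pi_k^*$ be the posterior for $\theta$ given both $\mathcal F_k$ and $s$. It is based on the observations $(n_i,t_i)$ and on the positive, continuous prior density of $\theta$ given $s$. Result (A) applies, with tests based on $\sum_it_i$, which is stochastically increasing in $\theta$. Thus $\Pi_k^*$ is within $o_P(1)$ of $N(\theta+\Delta_k/\sqrt k,\ 1/(k\bar nV(\theta)))$.

Define the $\mathcal F_k$-measurable quantities
$$\hat\theta_k=(\kappa')^{-1}\bigg(\frac{\sum_i(S_i-\tilde s_k)}{\sum_in_i}\bigg),\qquad \Gamma_k=N\bigg(\hat\theta_k,\frac1{k\bar nV(\hat\theta_k)}\bigg).$$
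On the event $\theta\notin B$, equation (3) and the delta method give $\sqrt k(\hat\theta_k-\theta)=\Delta_k+o_P(1)$. So $D_k=\|\Pi_k^*-\Gamma_k\|$ tends to zero in probability on that event.

Since $\Pi_k=E[\Pi_k^*\mid\mathcal F_k]$, convexity gives $\|\Pi_k-\Gamma_k\|\le E[D_k\mid\mathcal F_k]$. Consequently,
$$E\big[\mathbf 1\{\theta\notin B\}\,\|\Pi_k-\Gamma_k\|\big]\le E\big[P(\theta\notin B\mid\mathcal F_k)\,D_k\big]\to0,$$
by Lemma 1(i) and the boundedness of $D_k$. This completes the proof of (i).

*Step 4: Part (ii).* To pass from the posterior to its moments, we control its tails. Fix $\xi_0=(\theta_0,s_0)$.

If there are two sizes $n\ne n'$, then $\kappa'(\theta)$ is the difference between the corresponding means of $S_i$, divided by $n-n'$. If there is one size, then $V$ is analytic and nonconstant, so $\kappa^{(r+1)}(\theta_0)\ne0$ for some $r\ge2$. The $r$th cumulant of $S_i$ is $n\kappa^{(r)}(\theta)$. It is a polynomial in the first $r$ moments, and it is locally invertible as a function of $\theta$.

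In either case, on a compact neighborhood $U$ of $\xi_0$, we have $\theta=H(Q_\xi\phi)$. Here $\phi(n,S)$ is a vector of polynomials in $S$, and $H$ is smooth near the relevant values. By extension and truncation, we may take $H$ to be globally Lipschitz, with values in a compact subinterval of $\Theta$.

Let $\tilde\theta_k=H(k^{-1}\sum_i\phi(n_i,S_i))$. The fourth moments of $\phi$ are bounded on $U$, so
$$\sup_{\xi\in U}E_\xi\big[k^2(q(\tilde\theta_k)-q(\theta))^4\big]\le C.$$
Separation lets us apply Lemma 1(iii) with $D$ equal to the complement of $U$. For the resulting events $E_k$,
$$E\Big[\mathbf 1_{E_k}\int k^2(q(\theta')-q(\tilde\theta_k))^4\,\Pi_k(d\theta')\Big]=E\big[\mathbf 1_{E_k}k^2(q(\theta)-q(\tilde\theta_k))^4\big]\le C+Ck^2e^{-ck}.$$
The last two displays show that $Z_k=\sqrt k(q(\theta')-q(\theta))$ has posterior fourth moment $O_P(1)$ on the event $\xi\in U\cap U_0$. Countably many such neighborhoods cover the parameter space, so the same bound holds without restriction.

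By (i) and the differentiability of $q$, the posterior distribution of $Z_k$ is within $o_P(1)$ of $N(q'(\theta)\Delta_k,\ q'(\theta)^2\omega)$ in the bounded Lipschitz metric. Both distributions have fourth moments $O_P(1)$. By truncation, their means and variances differ by $o_P(1)$, which is (ii). ∎

### Proof of Proposition 3

The standardized sum of $n$ draws has Fisher information $nVJ_n$. By (C),
$$W=n\Big(1-\frac1{nVJ_n}\Big)=n\Big(1-\frac1{1+\gamma^2/(2n)+o(1/n)}\Big)\to\frac{\gamma^2}2.\qquad∎$$

### Proof of Proposition 4

In this proof, $s$ and $t_i$ are Poisson counts with mean $n\lambda$. Let $\bar S$ and $v$ be the sample mean and unbiased sample variance of the $S_i$. Given $(\lambda,s)$,
$$Ev=n\lambda,\qquad \operatorname{Var}v=\frac{n\lambda}k+\frac{2n^2\lambda^2}{k-1}.$$
As estimators of $\lambda$, the statistics $v/n$ and $S_1/(2n)$ have overall mean squared errors at most $C/k$ and $C/n$. The function $e^{-\lambda}$ is 1-Lipschitz on $[0,\infty)$, and $\hat p_k$ minimizes mean squared error. This proves (i).

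Likewise, $E(\bar S-v-s)^2\le Cn^2/k$. If $k/n^2\to\infty$, the integer nearest $\bar S-v$ equals $s$ with probability tending to one. Subtracting it from the $S_i$ recovers every $t_i$, which proves (iii).

For (ii), we use Le Cam's two-point method. Let $j=\lceil n/\sqrt{n+k}\,\rceil$ and $\delta=j/n$. Because $k\le Mn^2$,
$$(n+k)^{-1/2}\le\delta\le C(n+k)^{-1/2}.$$
For $\lambda\in[1,2]$, compare the parameters $(\lambda,s+j)$ and $(\lambda+\delta,s)$. Under them, $S_i-s$ is distributed as $j+\mathrm{Poi}(n\lambda)$ and as $\mathrm{Poi}(n\lambda+j)$, respectively.

For $m>1$, the likelihood ratio of $1+\mathrm{Poi}(m-1)$ to $\mathrm{Poi}(m)$ at $x$ is $(ex/m)(1-1/m)^{x-1}$. Their chi-squared divergence is therefore
$$e^{1/m}(1-1/m+1/m^2)-1\le3/m^2.$$
The squared Hellinger distance $\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$ between mass functions $a$ and $b$ is at most their chi-squared divergence. Applying the triangle inequality over $j$ steps, the squared Hellinger distance between our two distributions is at most $3j^2/(n\lambda)^2\le3\delta^2$.

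For large $n$, their $k$-fold products thus have Hellinger affinity at least $(1-3\delta^2/2)^k\ge c$. The mass common to two distributions is at least half their squared affinity. The two event probabilities differ by at least $e^{-3}\delta$. Hence, for any $g$, the probabilities of an error of at least $e^{-3}\delta/2$ under the two parameters sum to at least $c$.

Integrate over $\lambda\in[1,2]$ and the integers $s$ with $|s-n\lambda|\le\sqrt n$. This region has measure at least $\sqrt n$ under Lebesgue measure times counting measure. Since $j\le C\sqrt n$, Stirling's formula shows that the prior density at both compared points is at least $c/\sqrt n$ for large $n$. This proves (ii). ∎

### Proof of Proposition 5

We show that a slightly lower $\theta$, together with a higher $s$, can raise every report at once.

Choose a nondegenerate compact interval $\Theta_0\subset\Theta$ on which $q'\ge c$. In the discrete case, let $d=1$ and let $D$ consist of one integer such that $D\cup(D+1)$ lies in the support of $s$. In the continuous case, choose $d>0$ and a nondegenerate compact interval $D$ such that $D\cup(D+d)$ lies in the interior of that support. The prior density of $\xi$ is bounded below on $\Theta_0\times(D\cup(D+d))$.

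Fix a possible size $n$. Log-concavity is preserved by convolution. It also passes to the distribution function $F$ of $T$ and to $\bar F=1-F$. Choose $x_0$, an integer in the discrete case, such that
$$\eta=\min_{\theta\in\Theta_0}P_\theta(x_0<T\le x_0+d)>0.$$
The ratios $\bar F(x+d)/\bar F(x)$ and $F(x+d)/F(x)$ are nonincreasing where defined. Hence, for $\theta\in\Theta_0$,
$$\bar F(x+d)\le(1-\eta)\bar F(x)\quad(x\ge x_0),\qquad F(x+d)\ge(1+\eta)F(x)\quad(x\le x_0). \tag{4}$$

The tails of $T$ are exponentially small, uniformly on $\Theta_0$. So we can take $L=C\log k$ with $P_\theta(|T|>L)\le1/(2k)$ on $\Theta_0$. Put $\delta=c_1/\log k$. Let $\theta$ lie in the upper half of $\Theta_0$, and let $T'$ be a sum of $n$ draws under $\theta-\delta$. The likelihood ratio of $T'$ to $T$ at $t$ is
$$\exp\{-\delta t+n[\kappa(\theta)-\kappa(\theta-\delta)]\}.$$
For $c_1$ small enough, $\theta-\delta\in\Theta_0$ and this ratio lies in $[1-\eta,1+\eta]$ for $|t|\le L$. One choice of $c_1$ works for all of the finitely many sizes. By (4),
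$$P(T'>x)\ge(1-\eta)\bar F(x)-\tfrac1{2k}\ge\bar F(x+d)-\tfrac1{2k}\qquad(x\ge x_0),$$
$$P(T'\le x)\le(1+\eta)F(x)+\tfrac1{2k}\le F(x+d)+\tfrac1{2k}\qquad(x\le x_0).$$
Thus $P(T'+d\le z)\le F(z)+1/(2k)$ for every $z$.

Take a uniform random number $u$. Generate $T$ from its quantile at $u$, and generate $T'+d$ from its quantile at $u+1/(2k)$ modulo one. Then $T\le T'+d$ with probability at least $1-1/(2k)$.

Apply this coupling independently to each expert, using the same sample sizes under $(\theta,s)$ and $(\theta-\delta,s+d)$. With probability at least $1/2$, every report under the second parameter is at least as high as under the first. On that event, so is any monotone $g$. Yet the true probability under the second parameter is lower by at least $c\delta$. The probabilities of an error of at least $c\delta/2$ under the two parameters therefore sum to at least $1/2$. Integrating over $\theta$ in the upper half of $\Theta_0$ and over $s\in D$ proves the bound.

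With bounded support, $L$ and hence $\delta$ can be taken constant. With normal data, $T$ is distributed as $T'+nV\delta$, so any constant $\delta$ with $nV\delta\le d$ for all possible sizes, and at most half the length of $\Theta_0$, will do.

Finally, consider Example 4 with equal sizes, and put $a_k=\log k+(n-1)\log\log k$ for $k\ge3$. The gamma tail satisfies $P(\lambda t_i>x)\sim x^{n-1}e^{-x}/(n-1)!$, so $\lambda\max_it_i=a_k+O_P(1)$. Because $s$ does not grow with $k$, also $\lambda\max_iS_i=a_k+O_P(1)$. The monotone aggregator $g=\exp(-a_k/\max_iS_i)$ therefore equals $e^{-\lambda}+O_P(1/\log k)$. ∎
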